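# Two Integral Tests for Partial Linearization Methods with Radial Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how flat the regularizing function of a partial linearization method may be if the whole sequence of iterates is to converge. We treat convex, continuously differentiable objectives over compact convex sets in $\mathbb R^n$. The regularization is $\varphi(\|x-y\|)$, where the norm is Euclidean and $\varphi$ is strictly convex and continuously differentiable, with $\varphi(0)=\varphi'(0)=0$. With Armijo steplengths, the iterates converge on every such problem if and only if $\int_0^1\log(1/\varphi(r))\,dr<\infty$, and their path then has finite length. With exact line searches between the iterate and the subproblem solution, and objectives with a Lipschitz gradient, the criterion is instead $\int_0^1 r^2/\varphi'(r)\,dr<\infty$, provided that $\varphi'(r)/r$ and $\varphi'(r)/r^3$ are monotone near zero. Thus every power $r^p$, $p>1$, is safe under the first rule, while the second requires $p<4$. The positive results extend to convex objectives with a nondifferentiable part.

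**Key Words.** Partial linearization, regularized Frank-Wolfe methods, convergence of iterates, line searches, self-contracted sequences.

## 1. Introduction

Our aim is to find how much regularization a partial linearization method needs in order to have convergent iterates. We consider

$$\text{(P)}\qquad \min_{x\in\mathbf X}T(x),$$

with $T:\mathbb R^n\to\mathbb R$ convex and continuously differentiable, and $\mathbf X$ a compact convex set with interior points.

In the algorithm of Patriksson (Ref. 1), a convex function $f(\cdot,x^{(l)})$ takes the place of $T$ in iteration $l$, and the difference between the two is linearized. The solution of the resulting subproblem supplies the direction of a line search. Ref. 1 proves that accumulation points are optimal, whichever $f$ is used. It also argues for a strictly convex $f$, which keeps the subproblem solution from jumping among extreme points as in the Frank-Wolfe method. This suggests a question that it leaves aside. *How strictly convex must $f$ be for the whole sequence to converge?*

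The two ends of the scale are understood. For $f\equiv0$, Bolte, Combettes and Pauwels (Ref. 2) showed that the iterates may fail to converge. The choice $f(x,y)=c\|x-y\|^2$ gives gradient projection, whose iterates converge under the Armijo rule when the projection parameters stay in a compact subset of $(0,\infty)$ (Iusem, Ref. 3; see also Ref. 4). Böhm and Daniilidis (Ref. 5) obtain paths of finite length when the gradient is Lipschitz and the backtracking acts on the projection parameter. We know of no result that locates the transition between these ends.

We locate it for the functions

$$f(x,y)=\varphi(\|x-y\|),$$

which give regularized Frank-Wolfe methods in the sense of Migdalas (Ref. 6). Throughout, the norm is Euclidean, and $\varphi:[0,\infty)\to[0,\infty)$ is strictly convex and continuously differentiable, with $\varphi(0)=\varphi'(0)=0$. Then $f$ is strictly convex in $x$. The answer depends on the line search.

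(i) Under the Armijo rule, the iterates converge for all problems (P) if and only if

$$\int_0^1\log\frac1{\varphi(r)}\,dr<\infty. \tag{1}$$

In that case their path has finite length. [Theorems 2.1 and 2.2.]

(ii) Let $\varphi'(r)/r$ and $\varphi'(r)/r^3$ be monotone near zero. Under exact line searches over the steplengths $[0,1]$, the iterates converge for all problems (P) with a Lipschitz gradient if and only if

$$\int_0^1\frac{r^2}{\varphi'(r)}\,dr<\infty. \tag{2}$$

[Corollary 2.1.]

The counterexamples for both statements are in $\mathbb R^3$. The positive results need no error bound or Kurdyka-Łojasiewicz inequality.

## 2. The Algorithm and Its Iterates

Given $x^{(l)}\in\mathbf X$, let $\bar x^{(l)}$ be the unique solution of

$$\min_{x\in\mathbf X}\ \nabla T(x^{(l)})^{\mathrm T}(x-x^{(l)})+\varphi(\|x-x^{(l)}\|).$$

If $\bar x^{(l)}=x^{(l)}$, this point solves (P) and the algorithm stops. We assume that this never happens, and put

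$$d^{(l)}=\bar x^{(l)}-x^{(l)},\qquad r_l=\|d^{(l)}\|,\qquad P_l=\varphi'(r_l),\qquad G_l=-\nabla T(x^{(l)})^{\mathrm T}d^{(l)}.$$

The next iterate is $x^{(l+1)}=x^{(l)}+\alpha_ld^{(l)}$, with one of two steplength rules.

**(A)** For fixed $\varepsilon\in(0,1)$ and $\beta>1$, $\alpha_l$ is the largest of $1,\beta^{-1},\beta^{-2},\dots$ such that

$$T(x^{(l)}+\alpha_ld^{(l)})\le T(x^{(l)})-\varepsilon\alpha_lG_l. \tag{3}$$

**(E)** $\alpha_l$ minimizes $T(x^{(l)}+\alpha d^{(l)})$ over $\alpha\in[0,1]$.

We write $D$ for the diameter of $\mathbf X$, $T^*$ for the optimal value, and $\eta_l=T(x^{(l)})-T^*$.

**Lemma 2.1** Under either rule, for all $b\in\mathbf X$,

$$\frac{P_l}{r_l}\,d^{(l)\mathrm T}(b-x^{(l)})\ge T(x^{(l)})-T(b)-G_l+P_lr_l, \tag{4}$$

$$G_l\ge P_lr_l\ge\varphi(r_l), \tag{5}$$

$$\|x^{(l+1)}-b\|^2\le\|x^{(l)}-b\|^2+\frac{2\alpha_lr_l}{P_l}\left[G_l-T(x^{(l)})+T(b)\right]. \tag{6}$$

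Moreover, $\eta_l$ decreases strictly to zero.

**Proof** The optimality condition of the subproblem is

$$\left[\nabla T(x^{(l)})+\frac{P_l}{r_l}d^{(l)}\right]^{\mathrm T}(b-\bar x^{(l)})\ge0,\qquad\forall\, b\in\mathbf X. \tag{7}$$

Together with the convexity of $T$, it gives (4). The choice $b=x^{(l)}$ and the convexity of $\varphi$ give (5). To obtain (6), expand the square, insert (4), and use $\alpha_l^2\le2\alpha_l$.

Since $G_l>0$, both rules decrease $T$ strictly. Suppose that $G_l\ge c>0$ for all large $l$. By the uniform continuity of $\nabla T$ on $\mathbf X$, there is $a\in(0,1]$ such that (3) holds for these $l$ at every steplength in $(0,a]$. Each such iteration then gains at least $\varepsilon ca/\beta$, under either rule, which is impossible. Hence $G_l\to0$ along a subsequence. Along it $r_l\to0$ by (5), and so $P_l\to0$. With $b$ optimal, (4) gives $\eta_l\le G_l+P_lD$, and the last claim follows. □

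Condition (1) will be used in the following form. Let $\theta$ be continuous and strictly increasing with $\theta(0)=0$, and let $c>0$ and $q\in(0,1)$. Then, summing over large $j$,

$$\sum_j\theta^{-1}(cq^j)<\infty\iff\log(1/\theta)\text{ is integrable at }0. \tag{8}$$

Indeed, the sum is the integral over $r>0$ of the number of its terms that exceed $r$. For small $r$, this number is $\log(1/\theta(r))/\log(1/q)+O(1)$.

We also need a theorem of Stepanov and Teplitskaya (Ref. 7). A sequence $\{Y_j\}$ in a normed space is *self-contracted* if $|Y_{j+1}-Y_m|\le|Y_j-Y_m|$ whenever $j<m$. Their theorem states that a bounded self-contracted sequence in a finite-dimensional space, with any norm, satisfies $\sum_j|Y_{j+1}-Y_j|<\infty$. [It is formulated for curves that need not be continuous, and a sequence is a piecewise constant curve.]

**Theorem 2.1** If (1) holds and rule (A) is used, then

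$$\sum_l\|x^{(l+1)}-x^{(l)}\|<\infty,$$

and $\{x^{(l)}\}$ converges to a solution of (P).

**Proof** We group the iterations by the size of the objective error. Let $H_j=2^{-j}\eta_0$, and let $l_j$ be the first index with $\eta_l\le H_j$. Put $y_j=x^{(l_j)}$ and $I_j=\{l:l_j\le l<l_{j+1}\}$. The sets $I_j$, some of which may be empty, partition the indices. For $l\in I_j$ we have $H_j/2<\eta_l\le H_j$, and (3) gives

$$\sum_{l\in I_j}\alpha_lG_l\le H_j/\varepsilon. \tag{9}$$

Call $l\in I_j$ *exceptional* if $G_l>H_j/8$. The function $\psi=\varphi^{-1}$ is concave and increasing, so $\psi(t)/t$ is nonincreasing. For exceptional $l$, (5) therefore gives

$$r_l\le\psi(G_l)\le8G_l\,\psi(H_j)/H_j.$$

By (9), the exceptional steps in $I_j$ have total length at most

$$E_j=8\psi(H_j)/\varepsilon.$$

By (1) and (8), $\sum_jE_j<\infty$.

Now let $b=y_m$ with $m\ge j+2$, so that $T(b)-T^*\le H_j/4$. If $l\in I_j$ is not exceptional, then

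$$T(x^{(l)})-T(b)-G_l\ge H_j/8.$$

By (6), such a step does not increase the distance to $b$. It follows that

$$\|x^{(l)}-y_m\|\le\|y_j-y_m\|+E_j,\qquad l_j\le l\le l_{j+1},\quad m\ge j+2. \tag{10}$$

For the same steps, (4) gives $P_l\|b-x^{(l)}\|\ge H_j/8$, and hence, by (5),

$$r_l\le G_l/P_l\le8G_l\|b-x^{(l)}\|/H_j.$$

Taking $b=y_{j+2}$ and using (9) and (10), we obtain

$$\sum_{l\in I_j}\alpha_lr_l\le E_j+\frac8\varepsilon\left(\|y_j-y_{j+2}\|+E_j\right). \tag{11}$$

It remains to show that $\sum_j\|y_{j+1}-y_j\|<\infty$. We absorb the errors $E_j$ in an extra coordinate. Equip $\mathbb R^n\times\mathbb R$ with the norm $|(y,t)|=\|y\|+|t|$, and let

$$Y_j=\Big(y_j,\ \sum_{i\ge j}E_i\Big).$$

For $m\ge j+2$, inequality (10) with $l=l_{j+1}$ says that $|Y_{j+1}-Y_m|\le|Y_j-Y_m|$. For $m=j+1$ this is trivial. So $\{Y_j\}$ is bounded and self-contracted, and has finite length by Ref. 7. Summing (11) proves the first claim. The limit is optimal by Lemma 2.1. □

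Condition (1) cannot be weakened, even for one fixed quadratic objective. As in Ref. 2, we use a feasible set with infinitely many vertices that accumulate at a segment of solutions.

**Theorem 2.2** Suppose that (1) fails, and let $\varepsilon\in(0,1)$ and $\beta>1$. For $T(u,v,w)=u^2/2+v$, there are a set $\mathbf X\subset\mathbb R^3$ and a starting point for which the iterates accumulate at every point of a nontrivial segment. The same sequence is generated by rule (A), by rule (E), and by exact minimization over all feasible steplengths.

**Proof** Let $q=(1-\varepsilon)/8$. For large integers $m\ge1$, define $\rho_m$ by

$$\varphi'(\rho_m)=q^{2m+1}/20.$$

These numbers decrease to zero. Since $\varphi'(r)\le\varphi(2r)/r$, the function $\log(1/\varphi')$ is not integrable at zero. Thus $\sum_m\rho_m=\infty$ by (8).

Call $m$ *admissible* if $\rho_m\ge4q^m$. If $m$ or $m+1$ is not admissible, then $\rho_{m+1}<4q^m$. Hence the sum of $\rho_{m+1}$ over those $m$ for which both are admissible diverges, and so does the corresponding sum of $\rho_m$. Let $m_0<m_1<\cdots$ be the admissible integers, and put $a_l=q^{m_l}$ and $a_{-1}=a_0/q$. Define

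$$\sigma_l=\begin{cases}\rho_{m_l}/2,&\text{if }m_{l+1}=m_l+1,\\0,&\text{otherwise.}\end{cases}$$

Then $\sigma_l\to0$ and $\sum_l\sigma_l=\infty$. We can therefore choose $w_l\in[0,1]$, with $|w_{l+1}-w_l|\le\sigma_l$, taking each of the values $0$ and $1$ infinitely often. Set

$$x^{(l)}=(u_l,v_l,w_l),\qquad u_l=(-1)^la_l,\qquad v_l=a_{l-1}a_l/2.$$

The accumulation points of this sequence form the segment $\{0\}\times\{0\}\times[0,1]$. Let $S$ be the union of the sequence and the segment, and let $\mathbf X=\operatorname{conv}S$. This set is compact and has interior points. We show that the algorithm generates the sequence.

Fix $l$, and let $d=x^{(l+1)}-x^{(l)}$. Its components satisfy $|d_u|\le9a_l/8$, $|d_v|\le a_l/2$ and $|d_w|\le\sigma_l$. Hence $\|d\|\le2a_l+\sigma_l\le\rho_{m_l}$, and the vector $\pi=\varphi'(\|d\|)\,d/\|d\|$ has norm at most $qa_l^2/20$. Since either $d_w=0$ or $a_{l+1}=qa_l$,

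$$|\pi_u|\le a_l/20,\qquad|\pi_v|\le1/20,\qquad|\pi_w|\le a_la_{l+1}/20. \tag{12}$$

For $b=(u,v,w)\in S\setminus\{x^{(l+1)}\}$, put

$$M=\nabla T(x^{(l)})^{\mathrm T}(b-x^{(l+1)})=u_lu+v+a_la_{l+1}/2,\qquad W=v+a_l|u|+a_la_{l+1}.$$

There are three cases.

- If $u_lu\ge0$, then $M\ge W/2$.
- If $b=x^{(j)}$ with $j\le l-1$, then $v\ge2a_l|u|$, and $M\ge W/3$.
- If $b=x^{(j)}$ with $j\ge l+3$, then $a_l|u|\le a_la_{l+1}/4$, and $M\ge W/5$.

On the other hand, (12) gives $|\pi^{\mathrm T}(b-x^{(l+1)})|\le3W/20$. Thus

$$\left[\nabla T(x^{(l)})+\pi\right]^{\mathrm T}(b-x^{(l+1)})\ge0$$

on $S$, and hence on $\mathbf X$. This is (7), so $\bar x^{(l)}=x^{(l+1)}$. Since $M>0$, this point also minimizes $\nabla T(x^{(l)})^{\mathrm T}x$ over $\mathbf X$, and no steplength above $1$ is feasible.

Finally,

$$G_l=a_l(a_l+a_{l+1})+v_l-v_{l+1}\ge v_l\ge\frac{a_l^2}{2q}>\frac{d_u^2}{1-\varepsilon}.$$

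The function $T(x^{(l)}+\alpha d)-T(x^{(l)})=-\alpha G_l+\alpha^2d_u^2/2$ is therefore strictly decreasing on $[0,1]$, and (3) holds at $\alpha=1$. All three rules take the unit step. □

We turn to rule (E). An exact search may travel a long way for a very small gain, so (9) is no longer available. Let

$$\omega(r)=\sup_{0<s\le r}\frac{s^3}{\varphi'(s)}.$$

**Theorem 2.3** Assume that $\nabla T$ is Lipschitz continuous on $\mathbf X$, and that $\int_0^1\omega(r)\,r^{-1}\,dr<\infty$. Under rule (E), $\{x^{(l)}\}$ converges to a solution of (P).

**Proof** Let $K>0$ be a Lipschitz constant, and let $\Delta_l=\eta_l-\eta_{l+1}$. Minimizing the upper bound $-\alpha G_l+K\alpha^2r_l^2/2$ over $[0,1]$ gives

$$\Delta_l\ge\tfrac12\min\left\{G_l,\ G_l^2/(Kr_l^2)\right\}. \tag{13}$$

Let $b$ be an accumulation point, which is optimal by Lemma 2.1, and put

$$N_l=\|x^{(l+1)}-b\|^2-\|x^{(l)}-b\|^2.$$

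If $G_l\ge Kr_l^2$, then (13) gives

$$N_l\le2Dr_l\le4D\sqrt{G_l/K}\;\Delta_l/G_l.$$

If $G_l<Kr_l^2$, then (6) and (13) give

$$N_l\le2r_lG_l/P_l\le4K\omega(r_l)\,\Delta_l/G_l.$$

Moreover, $G_l\ge P_lr_l\ge r_l^4/\omega(D)$, so that $r_l\le CG_l^{1/4}$ with $C=\omega(D)^{1/4}$.

By (6), $N_l$ can be positive only if $G_l>\eta_l$. Among such indices, consider those with $2^{-i-1}<G_l\le2^{-i}$, for a given integer $i$. They all have $\eta_l<2^{-i}$, so their gains $\Delta_l$ add up to at most $2^{-i}$. Their ratios $\Delta_l/G_l$ thus add up to at most $2$. Since $\{G_l\}$ is bounded, there is $i_0$ with

$$\sum_l\max\{N_l,0\}\le\sum_{i\ge i_0}\left[8DK^{-1/2}2^{-i/2}+8K\omega(C2^{-i/4})\right].$$

The right-hand side is finite, because $\omega$ is nondecreasing and $\omega(r)/r$ is integrable at zero. Hence $\|x^{(l)}-b\|$ converges, and its limit is zero by the choice of $b$. □

For the converse we prescribe the iterates first, and then find an objective. We use the extension theorem of Azagra and Mudarra (Ref. 8; see Ref. 9 for finite sets). Suppose that distinct points $x^{(k)}$, numbers $T_k$ and vectors $\gamma_k$ satisfy, for some $c>0$ and all $i,j$,

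$$\Gamma_{ij}:=T_j-T_i-\gamma_i^{\mathrm T}(x^{(j)}-x^{(i)})\ge c\,\|\gamma_i-\gamma_j\|^2. \tag{14}$$

Then there is a convex function $T$ on $\mathbb R^n$, with a Lipschitz gradient, such that $T(x^{(k)})=T_k$ and $\nabla T(x^{(k)})=\gamma_k$ for all $k$.

The nearly right-angled turns below recall the example of Bolte and Pauwels (Ref. 10) for steepest descent. Here the steps tend to zero, and convergence is lost through a slow drift in a third coordinate.

**Theorem 2.4** Suppose that $\varphi'(r)/r$ is nondecreasing near zero and that (2) fails. There are a convex function $T$ on $\mathbb R^3$ with a Lipschitz gradient, a ball $\mathbf X$, and a starting point, for which the iterates of rule (E) accumulate at every point of a nontrivial segment.

**Proof** Let $\lambda(r)=\varphi'(r)/r$ and $\mu(a)=\lambda(2a)+a^2$. Since $\int_0^1r/\lambda(r)\,dr=\infty$, we have $\lambda(0+)=0$. Choose $a_0>0$ so that $\lambda$ is nondecreasing on $(0,2a_0]$ and $\mu(a_0)\le1/4$. Define

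$$b_k=\mu(a_k)a_k,\qquad a_{k+1}=a_k-b_k,\qquad\vartheta_k=\sum_{i<k}a_i^2,\qquad w_k=\kappa\sin\vartheta_k,$$

where $\kappa=1/5$. The sequences $a_k$ and $b_k$ decrease to zero, with $a_k\le1/2$, $b_k\ge a_k^3$ and $a_{k+1}\ge3a_k/4$. Let $\zeta_k\in\mathbb R^2$ be the unit vector at angle $k\pi/2$, and put

$$x^{(k)}=(a_k\zeta_k,\ w_k).$$

*Step 1: the sequence does not converge.* For $a=2^{-j}a_0$, the sequence $\{a_k\}$ enters $(a/2,a]$ above $3a/4$, and moves there by at most $a\mu(a)$ per step. So at least $1/(4\mu(a))$ terms lie in this interval. They contribute at least

$$\frac{a^2}{16\mu(a)}\ge\frac1{32}\min\left\{1,\ \frac{a^2}{\lambda(2a)}\right\}$$

to $\sum_ka_k^2$. The sum of these bounds over $j$ diverges, since $\lambda$ is monotone and (2) fails. Thus $\vartheta_k\to\infty$, with increments tending to zero, and the points accumulate on all of $\{0\}\times[-\kappa,\kappa]$.

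*Step 2: the gradients.* Let $\sigma_k=w_{k+1}-w_k=\kappa\int_0^{a_k^2}\cos(\vartheta_k+t)\,dt$. Then

$$|\sigma_k|\le\kappa a_k^2,\qquad|\sigma_k-\sigma_{k+1}|\le\kappa(a_k^2-a_{k+1}^2+a_k^4)\le3\kappa a_kb_k. \tag{15}$$

The step $s_k=x^{(k+1)}-x^{(k)}$ satisfies $\|s_k\|^2=a_k^2+a_{k+1}^2+\sigma_k^2\le4a_k^2$. Also, by (15),

$$\|s_k\|^2-\|s_{k+1}\|^2\ge a_kb_k-6\kappa^2a_k^3b_k>0.$$

Hence $\lambda_k=\lambda(\|s_k\|)$ is nonincreasing, and $\lambda_k\le\mu(a_k)$. Define

$$\gamma_k=-\lambda_ks_k=(A_k\zeta_k-C_k\zeta_{k+1},\ B_k),$$

so that $A_k=\lambda_ka_k$, $C_k=\lambda_ka_{k+1}$ and $B_k=-\lambda_k\sigma_k$. Let

$$\delta_k=A_k-A_{k+1}=\lambda_kb_k+(\lambda_k-\lambda_{k+1})a_{k+1}.$$

Splitting the differences of $C_k$ and $B_k$ in the same way, and using (15), we get

$$0<\delta_k\le A_k\le b_k,\qquad|C_k-C_{k+1}|\le\delta_k,\qquad|B_k-B_{k+1}|\le4\kappa a_{k+1}\delta_k. \tag{16}$$

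Furthermore, $a_k^2\le\mu(a_k)\le\log(a_k/a_{k+1})$, so that $|w_k-w_j|\le\kappa\min\{2,|\log(a_k/a_j)|\}$. Since $\min\{2,|t|\}\le3|1-e^{-t}|$ for all real $t$,

$$a_k|w_k-w_j|\le3\kappa|a_k-a_j|\qquad\text{for all }j,k. \tag{17}$$

*Step 3: the objective.* A bar will denote the mean of two consecutive terms, as in $\bar a_k=(a_k+a_{k+1})/2$. Define $T_0=0$ and

$$T_k-T_{k+1}=\bar A_k(a_k-a_{k+1})+\bar B_k(w_k-w_{k+1}).$$

Let $R_{ij}=T_j-T_i-A_i(a_j-a_i)-B_i(w_j-w_i)$. Then $R_{jj}=0$, and

$$R_{kj}-R_{k+1,j}=\delta_k(\bar a_k-a_j)+(B_k-B_{k+1})(\bar w_k-w_j).$$

The numbers $a_k-a_j$ and $a_{k+1}-a_j$ never have opposite signs. By (16) and (17), the last term is thus at most $12\kappa^2\delta_k|\bar a_k-a_j|$ in absolute value, and $12\kappa^2<1/2$. Summing over $\min\{i,j\}\le k<\max\{i,j\}$, and using $\delta_k\le b_k$,

$$R_{ij}\ge\tfrac12\sum_k\delta_k|\bar a_k-a_j|\ge\tfrac12\sum_k\delta_k|\bar A_k-A_j|=\tfrac14(A_i-A_j)^2.$$

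The left-hand side of (14) is

$$\Gamma_{ij}=R_{ij}+a_j\left[A_i-(A_i\zeta_i-C_i\zeta_{i+1})^{\mathrm T}\zeta_j\right].$$

If $j\equiv i\pmod4$, the bracket vanishes, and (16) gives

$$\|\gamma_i-\gamma_j\|\le3|A_i-A_j|\le6\sqrt{\Gamma_{ij}}.$$

Otherwise, the bracket is at least $A_i-C_i=\lambda_ib_i$. If $a_j\ge a_i/2$, this gives $\Gamma_{ij}\ge A_ib_i/2\ge A_i^2/2$. If $a_j<a_i/2$, then $A_j\le A_i/2$, and $\Gamma_{ij}\ge R_{ij}\ge A_i^2/16$. Since $\|\gamma_k\|\le2A_k$, in both cases

$$\|\gamma_i-\gamma_j\|\le4A_i+2|A_i-A_j|\le20\sqrt{\Gamma_{ij}}.$$

Thus (14) holds with $c=1/400$. Let $T$ be the resulting convex function, and $\mathbf X$ a ball containing all the points.

*Step 4: the algorithm follows the sequence.* Since $\nabla T(x^{(k)})+\lambda(\|s_k\|)s_k=0$, the subproblem at $x^{(k)}$ is solved by $x^{(k+1)}$. Next,

$$s_{k+1}^{\mathrm T}s_k=a_ka_{k+2}-a_{k+1}^2+\sigma_k\sigma_{k+1}.$$

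Here

$$a_ka_{k+2}-a_{k+1}^2=a_ka_{k+1}\left[\mu(a_k)-\mu(a_{k+1})\right]\ge\tfrac34a_k^3b_k,$$

while by (15)

$$\sigma_k\sigma_{k+1}\ge-\tfrac14(\sigma_k-\sigma_{k+1})^2\ge-\tfrac9{100}a_k^3b_k.$$

Therefore $\nabla T(x^{(k+1)})^{\mathrm T}s_k=-\lambda_{k+1}s_{k+1}^{\mathrm T}s_k<0$. By convexity, $T$ decreases strictly along the whole step, and rule (E) returns $\alpha_k=1$. □

**Corollary 2.1** Let $\varphi'(r)/r$ and $\varphi'(r)/r^3$ be monotone near zero. The iterates of rule (E) converge for all problems (P) with a Lipschitz gradient if and only if (2) holds.

**Proof** If (2) holds, then $r^3/\varphi'(r)$ is not bounded away from zero near the origin, so it is nondecreasing there. It then equals $\omega(r)$ for small $r$, and Theorem 2.3 applies. If (2) fails, then $\varphi'(r)/r$ is not bounded away from zero near the origin, so it is nondecreasing there, and Theorem 2.4 applies. □

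## 3. Interpretations and Some Instances

The proofs of Theorems 2.1 and 2.2 explain condition (1). While the objective error falls from $H$ to $H/2$, the iterates can drift along the solution set by a distance of order $\varphi^{-1}(H)$. Condition (1) says that these distances have a finite sum over successive halvings.

The proof of Theorem 2.1 uses only Lemma 2.1 and inequality (3). For a convex quadratic objective, rule (E) satisfies (3) with $\varepsilon=1/2$. In view of Theorem 2.2, condition (1) is therefore also the exact criterion for rule (E) within the class of convex quadratic objectives. The stronger condition (2) is forced by nonquadratic objectives.

The exact search of Ref. 1 extends to the largest feasible steplength. For that search, no choice of $\varphi$ guarantees convergence. When the constraints are inactive, the method is steepest descent with exact line searches, for which Ref. 10 gives a smooth convex function with a bounded nonconvergent sequence. One need only scale that function and take $\mathbf X$ large.

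By (7), $\bar x^{(l)}$ is the projection of $x^{(l)}-t_l\nabla T(x^{(l)})$ onto $\mathbf X$, with $t_l=r_l/P_l$. Flat regularizations thus correspond to unbounded projection parameters, which Refs. 3 and 4 exclude. Our results identify a safeguard that can replace the upper bound on $t_l$.

**Corollary 3.1** Let $t_l$ be any numbers with $\inf_l t_l>0$. Let $\bar x^{(l)}$ be the projection of $x^{(l)}-t_l\nabla T(x^{(l)})$ onto $\mathbf X$, and use rule (A). Assume that $\varphi(r_l)\le G_l$ for all $l$. If $\varphi$ satisfies (1), the iterates have a path of finite length and converge to a solution of (P). If $\varphi$ violates (1), they may fail to converge.

**Proof** The projection satisfies (7) with $P_l=r_l/t_l$. The proofs of Lemma 2.1 and Theorem 2.1 use $\varphi$ only through $\varphi(r_l)\le G_l$, and through the fact that $P_l\to0$ when $r_l\to0$. Both hold here. In the example of Theorem 2.2, $t_l=r_l/P_l\ge1$, and the safeguard holds by (5). □

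An upper bound on $t_l$ forces $r_l=O(G_l^{1/2})$. The corollary allows $r_l$ to be as large as $[\log(1/G_l)]^{-1-\delta}$ for small $G_l$, with any $\delta>0$, but not with $\delta=0$.

### 3.1. Some Choices of the Regularization

Both tests depend only on the behavior of $\varphi$ near zero. In the last column, the objective is assumed to have a Lipschitz gradient.

| $\varphi(r)$ near zero | Rule (A) | Rule (E) |
|---|---|---|
| $r^p$, $1<p<4$ | finite length | convergence |
| $r^4\log^a(1/r)$, $a>1$ | finite length | convergence |
| $r^4\log^a(1/r)$, $0<a\le1$ | finite length | may not converge |
| $r^p$, $p\ge4$ | finite length | may not converge |
| $\exp(-r^{-a})$, $0<a<1$ | finite length | may not converge |
| $\exp(-r^{-a})$, $a\ge1$ | may not converge | may not converge |

## 4. Nondifferentiable Programming

Let $T=g+h$, where $g:\mathbb R^n\to\mathbb R$ is convex and $h$ is continuously differentiable. As in Ref. 1, $g$ is kept in the subproblem. We also allow a part of $h$ to be kept, by taking

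$$f(x,y)=f_0(x,y)+\varphi(\|x-y\|).$$

Here $f_0(\cdot,y)$ is convex and continuously differentiable, and $h-f_0(\cdot,y)$ is assumed convex for each $y$.

Let $m_l$ be the sum of $g+f_0(\cdot,x^{(l)})$ and the linearization of $h-f_0(\cdot,x^{(l)})$ at $x^{(l)}$. The subproblem is to minimize $m_l(x)+\varphi(\|x-x^{(l)}\|)$ over $\mathbf X$. We now put

$$G_l=T(x^{(l)})-m_l(\bar x^{(l)}),$$

and use this quantity in (3). For $f_0\equiv0$, this gives a steplength rule of the type used by Tseng and Yun (Ref. 11).

**Theorem 4.1** In this setting, Theorem 2.1 remains true. Theorem 2.3 remains true with $\nabla h$ in place of $\nabla T$.

**Proof** The function $m_l$ is convex, and

$$g(x)+h(x^{(l)})+\nabla h(x^{(l)})^{\mathrm T}(x-x^{(l)})\le m_l(x)\le T(x). \tag{18}$$

The optimality condition of the subproblem is

$$m_l(b)-m_l(\bar x^{(l)})+\frac{P_l}{r_l}d^{(l)\mathrm T}(b-\bar x^{(l)})\ge0,\qquad\forall\, b\in\mathbf X.$$

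With the second inequality of (18) it gives (4), and hence (5) and (6). The first inequality of (18) and the convexity of $m_l$ give, for $\alpha\in[0,1]$,

$$T(x^{(l)}+\alpha d^{(l)})-T(x^{(l)})\le-\alpha G_l+\left[h(x^{(l)}+\alpha d^{(l)})-h(x^{(l)})-\alpha\nabla h(x^{(l)})^{\mathrm T}d^{(l)}\right].$$

The bracket is $o(\alpha)$, uniformly in $l$, so the proof that $\eta_l$ decreases to zero is unchanged. If $\nabla h$ has Lipschitz constant $K$, the bracket is at most $K\alpha^2r_l^2/2$, which gives (13). The two proofs use no other properties of the subproblem. □

The counterexamples are the special case $g\equiv f_0\equiv0$, so the two tests remain sharp for this larger class.

## 5. Discussion

Strict convexity of the regularization does not make the iterates of a partial linearization method converge. For convex problems and radial regularizations, very little more is needed under the Armijo rule: the dividing line is at $\exp(-1/r)$. Under exact searches on $[0,1]$, with Lipschitz gradients, it moves to $r^4$. The more accurate line search thus requires far more regularization.

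Several cases are not covered. The proofs use the convexity of $T$, whereas Ref. 1 allows pseudoconvex objectives, and they use the Euclidean form of the regularization through (6). The modified Armijo rule that Ref. 1 proposes for nondifferentiable problems has a weaker acceptance test than the rule of Section 4, and its threshold may be different. Finally, we have not determined the thresholds in the plane, nor the exact condition under which rule (E) gives paths of finite length.
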